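# A SHORT PROOF OF STUTE'S MAXIMAL INEQUALITY FOR $U$-STATISTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. data and a kernel of degree two with a finite $p$th moment, $p\ge 2$, Stute (1994) bounded the $p$th moment of the supremum, over quadrants, of the remainder in the Hájek projection of a $U$-statistic process. We give a short, self-contained proof with the explicit constant $18(p-1)$. The remainder is written as $4\pi$ times the conditional expectation of a bilinear form in two independent Gaussian vectors. Lévy's reflection argument and the triangle inequality then give the bound.

## 1. Introduction and main results

Let $X_1,\dots,X_n$ be independent real random variables with a common, arbitrary distribution function (d.f.) $F$. Let $h$ be a Borel function on the plane, not necessarily symmetric, and put

$$h_{uv}(x,y)=h(x,y)1_{\{x\le u,\,y\le v\}}.$$

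Summing over pairs of observations gives the process

$$I_n(u,v)=\sum_{1\le i<j\le n}h_{uv}(X_i,X_j).$$

Since Hoeffding (1948), such statistics have been studied by projecting them onto sums of independent variables. For $f\in\mathcal L_1(F\otimes F)$ write

$$f^\circ(x,y)=f(x,y)-\int f(s,y)F(ds)-\int f(x,t)F(dt)+\iint f(s,t)F(ds)F(dt).\tag{1.1}$$

The difference between $I_n$ and its Hájek projection is then

$$R_n(u,v)=\sum_{1\le i<j\le n}(h_{uv})^\circ(X_i,X_j).$$

Stute (1994, Theorem 1.1) proved that $\sup_{u,v}|R_n(u,v)|$ is of order at most $n$ in $p$th mean whenever $h\in\mathcal L_p(F\otimes F)$ and $p\ge2$. He was motivated by product-limit estimators for censored and truncated data, where the kernels are unbounded. His proof splits $R_n$ into four processes and cuts each into dyadic blocks. It treats the blocks with the two-parameter martingale inequality in Cairoli and Walsh (1975) and the inequalities of Doob, Burkholder and Dvoretzky–Kiefer–Wolfowitz.

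The general theory of $U$-processes offers two other routes. The first combines symmetrization with entropy estimates and chaining; see Nolan and Pollard (1987) and Sherman (1994). The second is the shortest we can assemble from the literature, and has four steps.

1. Replace the observations in the second argument by an independent sample, using the decoupling theorem of de la Peña (1992).
2. Symmetrize once in each sample; see de la Peña and Giné (1999, Chapter 3) or Minsker and Wei (2019, Lemma 5.9).
3. Remove the supremum by Lévy's inequality. Maximal inequalities over rectangles for sign-randomized $U$-statistics appear in de la Peña, Montgomery-Smith and Szulga (1994, Theorem 3.6(ii) and Remark 1), building on McConnell and Taqqu (1986).
4. Apply Khinchin's inequality in each sample, as in Giné, Latała and Zinn (2000, (2.18)).

We have not seen this route written out for Stute's theorem, but we regard it as known.

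The proof below retains step 3. Steps 1 and 2 are replaced by a single identity, Lemma 2.1, which is checked by expanding one expectation into four terms. The identity produces Gaussian multipliers, so Khinchin's inequality is not needed either: a linear combination of independent normal variables is exactly normal. We include the short proof of Lévy's inequality, and the argument then rests only on basic integration theory.

Here is Stute's theorem, with an explicit constant.

**THEOREM 1.1.** *Let $2\le p<\infty$ and $u_0,v_0\in(-\infty,\infty]$, and suppose that $h_{u_0v_0}\in\mathcal L_p(F\otimes F)$. Then, for all $n\ge2$,*

$$\mathbb E\Big[\sup_{u\le u_0,\,v\le v_0}|R_n(u,v)|^p\Big]\le C^pn^p,$$

*where*

$$C=18(p-1)\Big[\iint_{\{x\le u_0,\,y\le v_0\}}|h(x,y)|^pF(dx)F(dy)\Big]^{1/p}.$$

The same proof covers Stute's variants. Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. random vectors with marginal d.f.'s $F$ and $G$. For a finite set $A$ of pairs $(i,j)$ with $i\ne j$, put

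$$R_A(u,v)=\sum_{(i,j)\in A}(h_{uv})^\circ(X_i,Y_j),$$

where $G(dt)$ now replaces $F(dt)$ in (1.1). We write $\|\cdot\|_p$ for the $\mathcal L_p$-norm, taken under $F\otimes G$ in the case of kernels.

**THEOREM 1.2.** *In this setting, let $2\le p<\infty$ and $h_{u_0v_0}\in\mathcal L_p(F\otimes G)$. Then*

$$\Big\|\sup_{u\le u_0,\,v\le v_0}|R_A(u,v)|\Big\|_p\le 8\pi(p-1)\,|A|^{1/2}\,\|h_{u_0v_0}\|_p.$$

The choice $A=\{(i,j):i<j\le n\}$ gives the moment bound of Stute's Theorem 1.5. Taking $Y_i=X_i$ and all pairs of distinct indices up to $n$ gives his Corollary 1.1. The choice $A=\{1,\dots,n\}\times\{n+1,\dots,n+m\}$ gives his two-sample Theorem 1.3.

**COROLLARY 1.1.** *Let $B$ be a fixed, possibly infinite, set of pairs $(i,j)$ with $i\neq j$, and put $A_n=B\cap\{1,\dots,n\}^2$. Under the assumptions of Theorem 1.2, for every $\delta>1/p$,*

$$\sup_{u\le u_0,\,v\le v_0}|R_{A_n}(u,v)|=o\big(n(\ln n)^\delta\big)\quad\text{almost surely}.$$

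This contains the almost sure rates in Stute's Theorems 1.2, 1.4 and 1.5. For two samples, let $B$ consist of the pairs with $i$ odd and $j$ even.

**EXAMPLE 1.1 (Order of the bound).** Let the $X_i$ be symmetric random signs, $h(x,y)=xy$ and $u_0=v_0=1$. Then $\|h\|_p=1$ and

$$\frac{R_n(1,1)}{n}=\frac12\Big[\Big(n^{-1/2}\sum_{i=1}^nX_i\Big)^2-1\Big]\to\frac{g^2-1}{2}\quad\text{in distribution},$$

with $g$ standard normal. By Fatou's lemma, any $C$ that works for all $n$ is at least $\|g^2-1\|_p/2$, which is asymptotic to $p/e$ as $p\to\infty$. Thus Theorem 1.1 has the right order in both $n$ and $p$.

## 2. Proofs

Let $X'=(X_1',\dots,X_n')$ be a copy of $X=(X_1,\dots,X_n)$, and let $\xi$ and $\eta$ be standard normal vectors in $\mathbb R^n$, with $X,X',\xi,\eta$ independent. Define a new sample by

$$X_i^*=\begin{cases}X_i,&\text{if }\xi_i+\eta_i>0,\\ X_i',&\text{otherwise.}\end{cases}\tag{2.1}$$

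**LEMMA 2.1.**

(a) *$X^*$ has the same distribution as $X$ and is independent of $(\xi,\eta)$.*

(b) *For $f\in\mathcal L_1(F\otimes F)$ and $i\ne j$,*

$$f^\circ(X_i,X_j)=4\pi\,\mathbb E\big[\xi_i\eta_jf(X_i^*,X_j^*)\mid X\big]\quad\text{almost surely}.$$

PROOF. For every fixed value of $(\xi,\eta)$, rule (2.1) selects one prescribed member of each pair $(X_i,X_i')$. The selected variables are i.i.d. with d.f. $F$. This proves (a) and shows that the product in (b) is integrable.

For (b), symmetry between $\xi_i$ and $\eta_i$ gives

$$\mathbb E\big[\xi_i1_{\{\xi_i+\eta_i>0\}}\big]=\mathbb E\big[\eta_i1_{\{\xi_i+\eta_i>0\}}\big]=\tfrac12\,\mathbb E(\xi_i+\eta_i)^+=\frac1{\sqrt{4\pi}}.$$

Over the complementary event both integrals equal $-1/\sqrt{4\pi}$, because $\xi_i$ and $\eta_i$ are centered. Since $i\ne j$, the pairs $(\xi_i,\eta_i)$ and $(\xi_j,\eta_j)$ are independent. Splitting according to the two cases of (2.1) for each of $i$ and $j$, we get

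$$4\pi\,\mathbb E\big[\xi_i\eta_jf(X_i^*,X_j^*)\mid X,X'\big]=f(X_i,X_j)-f(X_i',X_j)-f(X_i,X_j')+f(X_i',X_j').$$

Now integrate out $X'$. □

The second lemma records two classical facts, the first of which is Lévy's inequality.

**LEMMA 2.2.** *Let $g=(g_1,\dots,g_n)$ be a standard normal vector and $2\le p<\infty$.*

(a) *For fixed real numbers $x_i$ and fixed vectors $b_i$ in a space with norm $|\cdot|$,*

$$\mathbb E\sup_u\Big|\sum_ig_ib_i1_{\{x_i\le u\}}\Big|^p\le2\,\mathbb E\Big|\sum_ig_ib_i\Big|^p.$$

(b) *If the random vector $W=(W_1,\dots,W_n)$ in $\mathbb R^n$ is independent of $g$, then*

$$\Big\|\sum_ig_iW_i\Big\|_p^2\le(p-1)\sum_i\|W_i\|_p^2.$$

PROOF. (a) Relabel so that $x_1\le\dots\le x_n$. Every sum on the left is then one of the partial sums $T_k=\sum_{i\le k}g_ib_i$. For $t>0$, let $\tau$ be the first $k$ with $|T_k|>t$. Reversing the signs of $g_{k+1},\dots,g_n$ preserves the law of $g$ and the event $\{\tau=k\}$, and turns $T_n$ into $2T_k-T_n$. These two vectors have average $T_k$, so on $\{\tau=k\}$ one of them has norm greater than $t$. Hence

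$$\mathbb P(\tau=k)\le2\,\mathbb P(\tau=k,\ |T_n|>t).$$

Sum over $k$ and integrate against $pt^{p-1}dt$.

(b) Given $W$, the sum is centered normal with variance $\sum_iW_i^2$. By the triangle inequality in $\mathcal L_{p/2}$,

$$\Big\|\sum_ig_iW_i\Big\|_p^2=\|g_1\|_p^2\,\Big\|\sum_iW_i^2\Big\|_{p/2}\le\|g_1\|_p^2\sum_i\|W_i\|_p^2.$$

Integration by parts gives $\|g_1\|_p^p=(p-1)\mathbb E|g_1|^{p-2}\le(p-1)\|g_1\|_p^{p-2}$, so $\|g_1\|_p^2\le p-1$. □

**PROOF OF THEOREM 1.1.** Replacing $h$ by $h_{u_0v_0}$ does not change $R_n(u,v)$ for $u\le u_0$, $v\le v_0$. We may therefore take $u_0=v_0=\infty$. Almost surely, all sections $h(X_i,\cdot)$ and $h(\cdot,X_j)$ are $F$-integrable. On this event, dominated convergence shows that each value of $R_n$ is a limit of values at rational points, finite coordinates being approached from the right. So its supremum may be taken over rational $(u,v)$.

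Put $a_{ij}=h(X_i^*,X_j^*)$ and

$$S(u,v)=\sum_{i<j}\xi_i\eta_ja_{ij}1_{\{X_i^*\le u\}}1_{\{X_j^*\le v\}}.$$

By Lemma 2.1(b), $R_n(u,v)=4\pi\,\mathbb E[S(u,v)\mid X]$. Thus $\sup|R_n|\le4\pi\,\mathbb E[\sup|S|\mid X]$ almost surely, and Jensen's inequality yields

$$\Big\|\sup_{u,v}|R_n(u,v)|\Big\|_p\le4\pi\Big\|\sup_{u,v}|S(u,v)|\Big\|_p.\tag{2.2}$$

By Lemma 2.1(a), the vectors $X^*$, $\xi$ and $\eta$ are independent. We apply Lemma 2.2(a) twice. First condition on $(X^*,\eta)$, and take $g=\xi$ and the step functions

$$b_i(v)=\sum_{j:\,j>i}\eta_ja_{ij}1_{\{X_j^*\le v\}}$$

with the supremum norm. Then condition on $(X^*,\xi)$, and take $g=\eta$ and the scalar coefficients $W_j=\sum_{i:\,i<j}\xi_ia_{ij}$. This gives

$$\mathbb E\sup_{u,v}|S(u,v)|^p\le2\,\mathbb E\sup_v|S(\infty,v)|^p\le4\,\mathbb E|S(\infty,\infty)|^p.\tag{2.3}$$

Since $S(\infty,\infty)=\sum_j\eta_jW_j$, two applications of Lemma 2.2(b) give

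$$\|S(\infty,\infty)\|_p^2\le(p-1)\sum_j\|W_j\|_p^2\le(p-1)^2\sum_{i<j}\|a_{ij}\|_p^2=(p-1)^2\binom n2\|h\|_p^2.\tag{2.4}$$

Combining (2.2)–(2.4) with $4^{1/p}\le2$ and $8\pi/\sqrt2<18$, we obtain

$$\Big\|\sup_{u,v}|R_n(u,v)|\Big\|_p\le8\pi(p-1)\binom n2^{1/2}\|h\|_p\le18(p-1)\,n\,\|h\|_p.\qquad\square$$

**NOTE 2.1.** Lemma 2.1 combines known devices. Exchanging an observation with an independent copy according to a random sign is the symmetrization used by Nolan and Pollard (1987) and Sherman (1994). Decoupling multipliers by conditioning on their sum goes back to Kwapień (1987); see also de la Peña, Montgomery-Smith and Szulga (1994, (2.1)). Realizing a random sign as the sign of a normal variable is the usual way to compare Rademacher and Gaussian averages; see Ledoux and Talagrand (1991, Chapter 4). Our contribution is to let the sign of $\xi_i+\eta_i$ drive the exchange, so that one computation does the work of all three. We have not seen the identity in this form elsewhere.

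**PROOF OF THEOREM 1.2.** Apply rule (2.1) to the whole vectors $Z_i=(X_i,Y_i)$ and independent copies of them, obtaining $Z_i^*=(X_i^*,Y_i^*)$. The proof of Lemma 2.1 does not use that the observations are real. Hence $Z^*$ is distributed as $Z$ and independent of $(\xi,\eta)$, and

$$R_A(u,v)=4\pi\,\mathbb E\Big[\sum_{(i,j)\in A}\xi_i\eta_jh(X_i^*,Y_j^*)1_{\{X_i^*\le u\}}1_{\{Y_j^*\le v\}}\;\Big|\;Z\Big].$$

After the same reduction to $u_0=v_0=\infty$, steps (2.2)–(2.4) apply with $Y_j^*$ in place of $X_j^*$ and with all sums restricted to $A$ instead of $i<j$. For $i\ne j$ the pair $(X_i^*,Y_j^*)$ has law $F\otimes G$, so the only change in the bound is that $|A|$ replaces $\binom n2$. □

**PROOF OF COROLLARY 1.1.** Each pair in $A_n\setminus A_{n-1}$ has exactly one index equal to $n$, and $(h_{uv})^\circ$ integrates to zero in either argument. Therefore $R_{A_n}(u,v)$ is a martingale in $n$ with respect to $\sigma(Z_1,\dots,Z_n)$. The supremum $M_n$ in the corollary can be taken over a fixed countable set, so it is a nonnegative submartingale. By Theorem 1.2, $\|M_n\|_p\le Kn$ with $K$ independent of $n$.

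Doob's inequality $\mathbb P(\max_{n\le N}M_n>t)\le t^{-p}\,\mathbb EM_N^p$ now gives, for $\varepsilon>0$ and $k\ge1$,

$$\mathbb P\Big(\max_{n\le2^{k+1}}M_n>\varepsilon2^kk^\delta\Big)\le(2K/\varepsilon)^pk^{-p\delta}.$$

These bounds are summable, and $2^kk^\delta\le n(\log_2n)^\delta$ for $2^k\le n<2^{k+1}$. The Borel–Cantelli lemma finishes the proof. This is Stute's blocking argument, with a forward martingale in place of his reversed one. □
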